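\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Error Bound and Counterexamples for Eigenvalue Distribution of Products of Hermitian Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the eigenvalues of a product of $n\times n$ Toeplitz matrices with real unbounded symbols are distributed as the product of the symbols. Suppose that the symbols and their derivatives obey power bounds at the origin, with exponents $\alpha_j<1$ of sum $\psi$. Then the bounded Lipschitz error is $O(n^{-1+\max\{\psi,0\}}(\log n)^5)$. For a bound uniform in the symbols, this power of $n$ is optimal when $0\le\psi\le1$, there are at least three factors and two adjacent exponents vanish. For fixed integrable symbols the limit law itself can fail: for a generic factorization of $\cot(x/2)$ into sixteen or more real integrable functions, at least two thirds of the eigenvalues tend to $\pm i$ along a subsequence. No failure is possible if the distribution of the product has tails $o(1/R)$.
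\end{abstract}

\section{Introduction}
Let $m\in\mathbb{N}$ and $\Pi:=[-\pi,\pi]$. All functions on $\Pi$ are regarded as $2\pi$-periodic. For integrable $f$, put
\[
\widehat f(k):=\frac1{2\pi}\int_\Pi e^{-ikx}f(x)\dd x,\qquad T_n(f):=\bigl(\widehat f(j-k)\bigr)_{j,k=0}^{n-1}.
\]
For $\alpha<1$, let $\mathcal B_\alpha$ be the set of real functions $f$ which are continuously differentiable on $\Pi\setminus\{0\}$ and satisfy
\[
|f(x)|+|xf'(x)|\le|x|^{-\alpha},\qquad x\in\Pi\setminus\{0\}.
\]
This is a unit ball of the space $F^{(1)}_\alpha$ of \cite{T}. Given real integrable $f_1,\dots,f_m$, set
\[
M_n:=T_n(f_1)\cdots T_n(f_m),\qquad f:=f_1\cdots f_m .
\]
Let $\mu_n$ be the empirical distribution of the eigenvalues of $M_n$, counted with algebraic multiplicity, and let $\nu$ be the law of $f(x)$ for $x$ uniform on $\Pi$. We are concerned with the Szeg\H{o}-type approximation
\begin{equation}\label{szego}
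\int\varphi\dd\mu_n\approx\int\varphi\dd\nu=\frac1{2\pi}\int_\Pi\varphi(f(x))\dd x .
\end{equation}

The case $\varphi(\lambda)=\lambda$ is the trace approximation used in time series analysis. For $m=2p$ and two alternating even symbols with exponents $\alpha,\beta$, Fox and Taqqu \cite{FT} proved convergence when $p(\alpha+\beta)<1$. The rate $n^{-1+p(\alpha+\beta)_++\epsilon}$ was stated in \cite{LP}, and a gap in its proof was found in \cite{GS}. Takabatake \cite{T} gave a new argument, in a setting where the symbols need not be even and the estimates are uniform over families of symbols.

In these works the restriction on the sum of the exponents makes the integral of $f$ finite. If $\varphi$ is bounded, both sides of \eqref{szego} always make sense, and one may expect the restriction and the rate to lose their meaning. Indeed, the singular values of $M_n$ are distributed as $|f|$ for all integrable symbols \cite{S}. For eigenvalues, convergence is known when the symbols are bounded \cite{SSS}. For unbounded symbols, the closest result we know is the perturbation theorem of \cite{BS}, which requires the non-Hermitian part to have Frobenius norm $o(\sqrt n)$. Failure of \eqref{szego} is classical for complex symbols (see \cite{W}), but we know of no earlier example with real ones.

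We show that the restriction and the rate of the trace problem reappear for bounded test functions. Let $\psi$ be the sum of the exponents. The error in \eqref{szego} is $O(n^{-1+\psi_+}(\log n)^5)$ for bounded Lipschitz $\varphi$, in every order of the factors. If $m\ge3$, two adjacent exponents vanish and $0\le\psi\le1$, the power of $n$ is attained by symbols depending on $n$, so that uniform convergence ends exactly at $\psi=1$. We then construct \emph{fixed} real integrable symbols, for every $m\ge16$, such that $\mu_n$ does not converge to $\nu$. Their product has Cauchy tails, and we prove that lighter tails exclude such an example. None of the proofs uses the trace estimates quoted above.

Section~\ref{notation} fixes notation and Section~\ref{main} states the results. Section~\ref{prelim} collects three lemmas, two of which are proved in the appendices. Sections~\ref{upperproof}--\ref{tailproof} contain the proofs of the theorems.

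\section{Notation}\label{notation}
Set $\Theta:=(-\infty,1)$, $t_+:=\max\{t,0\}$ and $\psi=\psi(\theta):=\sum_j\alpha_j$ for $\theta=(\alpha_1,\dots,\alpha_m)\in\Theta^m$. Define the worst-case error
\[
E_n(\theta):=\sup_{f_j\in\mathcal B_{\alpha_j}}\ \sup_\varphi\left|\int\varphi\dd\mu_n-\int\varphi\dd\nu\right|,
\]
where $\varphi$ runs over the $1$-Lipschitz functions from $\C$ to $[-1,1]$. We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for large $n$, and $\lesssim_u$ if this holds uniformly for $\theta$ in compact subsets of $\Theta^m$ and $f_j\in\mathcal B_{\alpha_j}$. The norm $\|\cdot\|_1$ of a function refers to the measure $\mathrm{d}x/2\pi$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm tr}$ the trace norm.

Write $z=e^{ix}$ and identify $v\in\C^n$ with the function $v(x)=\sum_{j=0}^{n-1}v_jz^j$. Let $P_n$ and $P_+$ be the projections onto the frequencies $0\le j<n$ and $j\ge0$. Then $T_n(f)v=P_n(fv)$. Let $\one$ be the vector and $J$ the matrix with all entries $1$, so that $Jv=v(0)\one$. A \emph{polynomial} means a trigonometric polynomial; it is \emph{analytic} if it has no negative frequencies. A bar denotes pointwise complex conjugation.

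Let $K_n$ be the Fej\'er kernel of degree $n-1$, and let $V_n:=2K_{2n}-K_n$. Then $\|V_n\|_1\le3$, $\deg V_n<2n$ and $\widehat V_n(k)=1$ for $|k|\le n$. In particular $T_n(V_n)=J$. Finally,
\[
c(x):=\cot\frac x2=i\,\frac{z+1}{z-1}.
\]

\section{Main Results}\label{main}
\begin{theorem}\label{upper}
For every $m\in\mathbb N$, we have $E_n(\theta)\lesssim_u n^{-1+\psi(\theta)_+}(\log n)^5$.
\end{theorem}

\begin{theorem}\label{lower}
Let $m\ge3$, let $\theta\in\Theta^m$ have two cyclically adjacent zero entries, and let $\epsilon>0$. There is $\sigma>0$ with the following property. For every large $n$ there are smooth $f_j\in\mathcal B_{\alpha_j}$, depending on $n$, such that each of the numbers
\[
\pm i\sigma n^{-1+\min\{\psi,1\}}
\]
is an eigenvalue of $M_n$ of multiplicity at least $(\frac12-\epsilon)n$. Consequently, for such $\theta$, we have $E_n(\theta)=n^{-1+\psi+o(1)}$ if $0\le\psi\le1$, and $E_n(\theta)\to0$ if and only if $\psi<1$.
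\end{theorem}

We turn to fixed symbols. Let $\mathcal X_m$ be the set of tuples $\bff=(f_1,\dots,f_m)$ of real integrable functions with $f_1\cdots f_m=c$ almost everywhere. It is complete for the norm $\|\bff\|_1:=\sum_j\|f_j\|_1$, and nonempty for $m\ge2$ since $|c|^{1/2}$ is integrable. On $\mathcal X_m$, the measure $\nu$ is the standard Cauchy law on $\R$.

\begin{theorem}\label{generic}
Let $m\ge16$. For all $\bff$ in a dense $G_\delta$ subset of $\mathcal X_m$, a subsequence of $\mu_n$ converges weakly to a probability measure with atoms of mass at least $1/3$ at both $i$ and $-i$.
\end{theorem}

The next result shows that this example lies on the borderline.

\begin{theorem}\label{tail}
Let $f_1,\dots,f_m$ be real and integrable. Then $\mu_n\to\nu$ weakly under either of the following conditions, where $R\to\infty$:
\begin{enumerate}[$(1)$]
\item $\nu(|t|>R)=o(R^{-1})$, which holds whenever $f$ is integrable;
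\item $f$ is bounded below and $\nu(|t|>R)=o(R^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Neither $o$ can be replaced by $O$. For (1) this is Theorem~\ref{generic}. For (2), repeat a tuple from that theorem twice. The product of the $2m$ symbols is $c^2\ge0$, while a limit of the eigenvalue distributions has mass at least $2/3$ at $-1$.
\end{remark}

\begin{remark}\rm
We do not know whether $\mu_n\to\nu$ can fail for $m=2$, or for fixed symbols $f_j\in\mathcal B_{\alpha_j}$ with $\psi\ge1$. We have not tried to minimize the number $16$.
\end{remark}

\section{Preliminary Lemmas}\label{prelim}
Both counterexamples hide a discrete Volterra operator inside $M_n$. Rank-one perturbations which turn self-adjoint operators into Volterra operators are well known; see \cite{BY}. Our task is to realize such a perturbation exactly by a bounded number of Hermitian Toeplitz factors with controlled symbols.

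Let $\mathcal Q_d$ be the space of polynomials $Q$ of degree at most $d$ which vanish at $x=0$. For such $Q$, the function $cQ$ is a polynomial of degree at most $d$, and we put
\[
\mathcal VQ:=cQ-(cQ)(0)\in\mathcal Q_d .
\]

\begin{lemma}\label{volterra}
Let $y\ne0$ be a polynomial with $y\mathcal Q_d\subset\C^n$, and let $\sigma>0$. If a matrix $M$ satisfies $M(yQ)=\sigma y\,\mathcal VQ$ for all $Q\in\mathcal Q_d$, then $\pm i\sigma$ are eigenvalues of $M$, each of multiplicity at least $d$.
\end{lemma}
\begin{proof}
The identity $c\cdot(z^k-1)=i(z+1)(1+z+\dots+z^{k-1})$ and its conjugate give $\mathcal V(z^{\pm k}-1)=\pm i(z^{\pm k}-1)$ modulo $\mathcal Q_{k-1}$. Thus $\mathcal V$ is triangular in the basis $z^{\pm k}-1$, $1\le k\le d$.
\end{proof}

For the nodes $x_k\in\frac{2\pi}n\Z\cap[-\pi,\pi)$, put $z_k:=e^{ix_k}$. The vectors
\begin{equation}\label{fourier}
e_k:=n^{-1/2}\sum_{j=0}^{n-1}(z/z_k)^j=n^{-1/2}z_k\frac{1-z^n}{z_k-z}
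\end{equation}
form an orthonormal basis of $\C^n$. Define $\Delta(g)$ by $\Delta(g)e_k=g(x_k)e_k$. The following low-rank estimate is of a familiar type; compare \cite{K}.

\begin{lemma}\label{lowrank}
For $I=[a,b)\subset\Pi$, define $X_I:\C^n\to L^2(\Pi)$ by $X_Iv:=1_Iv-\Delta(1_I)v$. For every $A>0$ and $n\ge2$, the operator $X_I$ is within $n^{-A}$ in norm of an operator of rank at most $C_A(\log n)^2$. Moreover $\|T_n(1_I)-\Delta(1_I)\|_{\rm tr}\le C(\log n)^2$. The constants do not depend on $I$.
\end{lemma}

The last lemma rests on the classical method of studying a perturbation determinant on a slit plane, as in \cite{BGK}.

\begin{lemma}\label{perturb}
Let $n\ge3$, $1\le r\le n$ and $L,A\ge1$. Let $M=D+R+E$ be an $n\times n$ matrix, where $D$ is Hermitian and
\[
\|D\|\le L,\qquad \operatorname{rank}R\le r,\qquad\|R\|\le n^AL,\qquad\|E\|_{\rm tr}\le rL .
\]
Let $\lambda_k$ and $t_k$ be the eigenvalues of $M$ and $D$. If $\varphi$ is $1$-Lipschitz and $|\varphi|\le L$, then
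\[
\Bigl|\sum_k\varphi(\lambda_k)-\sum_k\varphi(t_k)\Bigr|\le C_A\,rL(\log n)^2 .
\]
\end{lemma}

\section{Proof of Theorem~\ref{upper}}\label{upperproof}
Put $\delta_0:=\pi2^{-\lceil\log_2n\rceil}$ and $I_0:=[-\delta_0,\delta_0)$. Divide the rest of $[-\pi,\pi)$ into $O(\log n)$ dyadic intervals $I=[\delta_I,2\delta_I)$ or $[-2\delta_I,-\delta_I)$, and set
\[
A_{j,I}:=\Delta(1_I)T_n(f_j1_I)\Delta(1_I).
\]
Call a matrix \emph{negligible} if, for every $A>0$, it is within $n^{-A}$ of a matrix of rank $\lesssim_u(\log n)^3$, with a constant depending on $A$. Multiplication by a matrix of polynomially bounded norm preserves this property.

The matrix $T_n(f_j1_{I_0})$ is negligible. Indeed, in the integral defining its $(k,l)$ entry we have $|(k-l)x|\le\pi$. Replacing $e^{-i(k-l)x}$ by its Taylor polynomial of degree $O(\log n)$ gives the required approximation, of rank $O(\log n)$.

For a dyadic $I$, the sesquilinear form of $T_n(f_j1_I)$ is $\langle f_j1_I\cdot1_Iv,1_Iw\rangle$. Substitute $1_Iv=\Delta(1_I)v+X_Iv$, and likewise for $w$. Then $T_n(f_j1_I)-A_{j,I}$ is a sum of terms containing $X_I$ or $X_I^*$, whose other factors have norm $\lesssim_un$. By Lemma~\ref{lowrank}, $T_n(f_j)-\sum_IA_{j,I}$ is negligible. All these matrices have polynomially bounded norm, and the projections $\Delta(1_I)$ are mutually orthogonal. Hence
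\begin{equation}\label{blocks}
M_n-\sum_IA_{1,I}\cdots A_{m,I}\quad\text{is negligible.}
\end{equation}

For $I=[a,b)$ we have $f_j1_I=f_j(a)1_{[a,b)}+\int_a^bf_j'(t)1_{[t,b)}\dd t$. Lemma~\ref{lowrank} therefore gives
\[
\|A_{j,I}-\Delta(f_j1_I)\|_{\rm tr}\lesssim_u\delta_I^{-\alpha_j}(\log n)^2 .
\]
Both $A_{j,I}$ and $\Delta(f_j1_I)$ have norm $\lesssim_u\delta_I^{-\alpha_j}$. Replacing one factor at a time, we obtain
\[
\|A_{1,I}\cdots A_{m,I}-\Delta(f1_I)\|_{\rm tr}\lesssim_u\delta_I^{-\psi}(\log n)^2\lesssim_un^{\psi_+}(\log n)^2 .
\]
Together with \eqref{blocks}, this shows that Lemma~\ref{perturb} applies to $M_n$ with $D=\sum_I\Delta(f1_I)$, $L=Cn^{\psi_+}$ and $r=\lceil C(\log n)^3\rceil$. It yields an error $\lesssim_un^{\psi_+}(\log n)^5$.

Finally, the eigenvalues $t_k$ of $D$ are $0$ and the numbers $f(x_k)$ with $x_k\ne0$. Comparing a Riemann sum with its integral gives
\[
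\Bigl|\sum_k\varphi(t_k)-n\int\varphi\dd\nu\Bigr|\lesssim_u1+\int_{1/n\le|x|\le\pi}|f'|\dd x\lesssim_un^{\psi_+}\log n .
\]
Division by $n$ finishes the proof.\qed

\section{Proof of Theorem~\ref{lower}}
A cyclic permutation of the factors preserves the eigenvalues, so we assume $\alpha_1=\alpha_2=0$. It suffices to find $f_j\in C\mathcal B_{\alpha_j}$, with $C$ independent of $n$, for which the assertion holds with $\sigma=1$. Decreasing $\alpha_3$ if necessary, we may also assume $\psi\le1$. Fix a small $\delta>0$ with $m\delta<\min\{\epsilon,1/2\}$, and an integer $q$ with $2q>2+\max_j|\alpha_j|$.

\subsection{Factorization of a Projection}
Take a nonzero smooth $Y\ge0$, supported in $(\frac12-\delta,\frac12+\delta)$, with $Y(1-t)=Y(t)$ and $\int|Y'|\le\frac12$. Define $y\in\C^n$ and $H=(h_{j-k})$ by
\[
y_j:=Y\Bigl(\frac{j+1/2}n\Bigr),\qquad h_j:=\frac12\Bigl[Y\Bigl(\frac{|j|+1/2}n\Bigr)-Y\Bigl(\frac{|j|-1/2}n\Bigr)\Bigr]\quad(|j|<n).
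\]
The row sums telescope and give $H\one=y$. Also $y(0)=\sum_jy_j\asymp n$.

Since $h_{j-n}=-h_j$ for $0<j<n$, the sequence $h$ extends to an even sequence on $\Z$ with $h_{j+n}=-h_j$. The matrix $H$ acts by convolution on such antiperiodic sequences. It commutes with the shift and has norm at most $1/2$ for the maximum norm. Therefore $(\Id+H)^{-1}=\Id+(\widetilde h_{j-k})$, where $\widetilde h=-(\Id+H)^{-1}h$ is real and even. Both $h$ and $\widetilde h$ are $O(n^{-1})$, and their first differences are $O(n^{-2})$. Set
\[
S_1:=\Id-\frac Jn,\qquad S_2:=\Id+H,\qquad S_3:=(\Id+H)^{-1}-\frac J{y(0)} .
\]
Then $S_2S_3v=v-\frac{v(0)}{y(0)}(\one+y)$, and so
\begin{equation}\label{projection}
S_1S_2S_3v=v-\frac{v(0)}{y(0)}\,y .
\end{equation}

Each $S_l$ has the form $\Id+(t_{j-k})$ for a real even sequence on $\Z$ with $t_j=O(n^{-1})$ and $t_{j+1}-t_j=O(n^{-2})$. Fix a smooth even $\chi$ which equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Then $S_l=T_n(\gamma_l)$ for the real polynomial $\gamma_l:=1+\sum_j\chi(j/n)t_jz^j$, of degree at most $2n$. The sequence $j\chi(j/n)t_j$ has total variation $O(1)$, so summation by parts gives
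\[
|\gamma_l(x)|+|x\gamma_l'(x)|\lesssim1 .
\]

\subsection{Choice of the Symbols}
For $j\ge4$, let $b_j$ be the convolution of $(1+n^2\sin^2(x/2))^{-\alpha_j/2}$ with the kernel $(K_{\lfloor\delta n/q\rfloor})^q$, normalized to have mean $1$. This kernel is nonnegative and $\lesssim n(1+n|x|)^{-2q}$, and the weight $1+n\operatorname{dist}(x,2\pi\Z)$ is submultiplicative. Hence $b_j$ is a positive polynomial of degree at most $\delta n$, and on $\Pi$
\[
b_j(x)\asymp(1+n|x|)^{-\alpha_j},\qquad|b_j'(x)|\lesssim n(1+n|x|)^{-\alpha_j-1}.
\]
To obtain the correct bounds for $|x|<1/n$, we use
\[
\Omega(x):=\prod_{l=1}^q\bigl(1-n^{-1}K_n(x)\cos(10^lnx)\bigr).
\]
All frequencies of $\Omega-1$ have modulus at least $8n$. Thus $T_n(g\Omega)=T_n(g)$ for polynomials $g$ of degree at most $2n$. Each factor of $\Omega$ is even, vanishes at $0$ and has second derivative $O(n^2)$. Since also $K_n+n^{-1}|K_n'|\lesssim n(1+n|x|)^{-2}$, we get
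\[
|\Omega(x)|+|x\Omega'(x)|\lesssim\min\{1,n|x|\}^{2q}.
\]
With $b:=b_4\cdots b_m$ (so $b=1$ if $m=3$), define the smooth real functions
\[
f_1:=\gamma_1,\qquad f_2:=\gamma_2,\qquad f_3:=n^{\alpha_3-1}\frac{\gamma_3\,c\,\Omega}b,\qquad f_j:=n^{\alpha_j}b_j\Omega\quad(j\ge4).
\]
The preceding bounds give $f_j\in C\mathcal B_{\alpha_j}$. For $j=3$ this uses $\psi\le1$:
\[
|f_3|+|xf_3'|\lesssim n^{\alpha_3}(n|x|)^{-1}(1+n|x|)^{\psi-\alpha_3}\min\{1,n|x|\}^{2q}\lesssim|x|^{-\alpha_3}.
\]

Let $d:=\lfloor(\frac12-m\delta)n\rfloor$ and $Q\in\mathcal Q_d$. The frequencies of $yQ$ stay in $[0,n)$ under successive multiplication by $b_m,\dots,b_4$. Hence $T_n(f_4)\cdots T_n(f_m)(yQ)=n^{\psi-\alpha_3}byQ$. The matrix $T_n(f_3)$ maps this vector to
\[
n^{\psi-1}P_n(\gamma_3\Omega\,y\,cQ)=n^{\psi-1}S_3(y\,cQ).
\]
By \eqref{projection}, $M_n(yQ)=n^{\psi-1}y\,\mathcal VQ$, and Lemma~\ref{volterra} gives the asserted eigenvalues. The statements on $E_n(\theta)$ follow from Theorem~\ref{upper} and the test function $\min\{|\Im\lambda|,1\}$, whose $\nu$-integral vanishes.\qed

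\section{Proof of Theorem~\ref{generic}}
\subsection{Outline of Proof of Theorem~\ref{generic}}
The preceding construction needs two symbols close to a constant, so it cannot simply be repeated at larger and larger sizes. We give a different one, which works near every tuple.

Call $\bff\in\mathcal X_m$ \emph{regular} if
\begin{equation}\label{regular}
\bff=\Bigl(\omega b_1,\ \frac c{\omega b},\ b_3,\dots,b_m\Bigr),\qquad b:=b_1b_3\cdots b_m,\qquad\omega:=1+1_A|c/b|^{1/2},
\end{equation}
where the $b_j$ are nonconstant real polynomials, the real poles of $c/b$ are simple, and $A$ is a neighbourhood of these poles.

\begin{proposition}\label{key}
Let $m\ge3$ and $\epsilon\in(0,1)$.
\begin{enumerate}[$(1)$]
\item Regular tuples are dense in $\mathcal X_m$.
\item Let $\bff$ be regular and $n$ large. There are real polynomials $\omega_n$ and $g_2$ with $\deg\omega_n\le\sqrt n$, $\|\omega_nb_1-f_1\|_1<\epsilon$ and $\|g_2-f_2\|_1<\epsilon$, such that $T_n(g_2)(\omega_nbv)=cv$ for every polynomial $v$ with $\omega_nbv\in\C^n$ and $cv\in\C^n$.
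\item Let $b_3,\dots,b_{16}$ be nonconstant real polynomials. There is $N_0$ with the following property. For large $N$, with $n=3N+1$ and $y=z^N+z^{2N}$, there are real polynomials $g_j$ with $\|g_j-b_j\|_1<\epsilon$ such that
\[
T_n(g_{16})\cdots T_n(g_3)(yQ)=b_3\cdots b_{16}\,y\,(Q-Q(0))
\]
for every polynomial $Q$ of degree at most $N-N_0$.
\item Let $\bff\in\mathcal X_m$, let $\bfg$ be any tuple of $m$ real integrable functions, and let $n\in\mathbb N$. There is $\widetilde\bff\in\mathcal X_m$ with $T_n(\widetilde f_j)=T_n(g_j)$ for all $j$ and $\|\widetilde\bff-\bff\|_1\le(m+1)\|\bfg-\bff\|_1+\epsilon$.
\end{enumerate}
\end{proposition}

We first deduce the theorem. Let $\mathcal U_k$ be the set of $\bff\in\mathcal X_m$ such that, for some $n\ge k$, both discs $|\lambda\mp i|<1/k$ have $\mu_n$-measure greater than $1/3-1/k$. This set is open by continuity of eigenvalues.

To prove density, take a regular $\bff$ and a large $n=3N+1$. Put $g_1:=\omega_nb_1$, take $g_2,\dots,g_{16}$ from (2) and (3), and put $g_j:=b_j$ for $j>16$. Let $\widetilde y:=b_3\cdots b_my$ and $d:=N-2\lceil\sqrt n\,\rceil$. For $Q\in\mathcal Q_d$, the first factor, the second factor and the remaining factors act in turn as
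\[
\widetilde yQ\longmapsto\omega_nb\,yQ\longmapsto y\,cQ\longmapsto\widetilde y\,\mathcal VQ .
\]
By Lemma~\ref{volterra}, $\pm i$ are eigenvalues of $T_n(g_m)\cdots T_n(g_1)$ of multiplicity at least $d=n/3-o(n)$. The same is then true of its adjoint $T_n(g_1)\cdots T_n(g_m)$. Part (4) gives a point of $\mathcal U_k$ within $O(\epsilon)$ of $\bff$, so $\mathcal U_k$ is dense by (1).

By Baire's theorem, $\bigcap_k\mathcal U_k$ is a dense $G_\delta$ set. The sequence $\mu_n$ is always tight, by \eqref{moment} below, and Theorem~\ref{generic} follows.

\subsection{Proof of Proposition~\ref{key} (1)}
On a set of sufficiently small measure, a given $\bff\in\mathcal X_m$ can be replaced by
\[
\bigl(1+|c|^{1/2},\ c/(1+|c|^{1/2}),\ 1,\dots,1\bigr)
\]
at small cost in norm. Since $c\ne0$ almost everywhere, we may thus assume that $|f_j|\ge\kappa>0$ for $j\ne2$, and that $\bff$ equals the displayed tuple on a small open interval $A_0\ni0$.

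Outside $A_0$, approximate $f_j$ ($j\ne2$) in $L^1$ by step functions $b_j$ with $|b_j|\ge\kappa$. There $c/b$ approximates $f_2$, by bounded convergence. Put $b_j=1$ on $A_0$. Move the jumps slightly so that they are all distinct and lie outside the closure of $A_0$.

Replace each jump by a smooth monotone transition on an open interval of length $\delta$, using a rescaled fixed profile with nonzero derivative in the interior. Let $A_1$ be the union of these intervals. Now $b$ has only simple zeros, all in $A_1$, and $\int_{A_1}|c/b|^{1/2}=O(\delta)$. With $A=A_0\cup A_1$ and $\delta$ small, the tuple \eqref{regular} is close to $\bff$.

Finally, approximate the $b_j$ in $C^1$ by nonconstant real polynomials. The zeros of $b$ remain simple and in $A_1$, and $|b|$ remains bounded below by a fixed multiple of the distance to them. The functions $|c/b|^{1/2}$ are therefore uniformly integrable, and the corresponding tuples \eqref{regular} converge in $L^1$.\qed

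\subsection{Proof of Proposition~\ref{key} (2)}
Let $l:=\lfloor\sqrt n\rfloor$ and let $\omega_n:=K_l*\omega\ge1$ be the Fej\'er mean. Then $\omega_n\to\omega$ in $L^1$ and almost everywhere. Let $\varrho(x)$ be the distance to the poles of $c/b$. Since $\omega\gtrsim\varrho^{-1/2}$, we have $\omega_n\gtrsim(\varrho+1/l)^{-1/2}$. Thus $G_n:=c/(\omega_nb)$ tends to $f_2$ almost everywhere, and
\[
|G_n|\lesssim\varrho^{-1/2}+l^{-1/2}\varrho^{-1}.
\]
The first term is integrable. The second, truncated at height $3n$, has integral $O(l^{-1/2}\log n)$. Hence $\|\min\{|G_n-f_2|,3n\}\|_1\to0$.

Fix a real polynomial $g$ with $\|g-f_2\|_1<\epsilon/4$. For large $n$, averaging over translations gives a grid $\Gamma$ of $3n$ equally spaced points, avoiding $0$ and the zeros of $b$, such that
\[
\frac1{3n}\sum_{t\in\Gamma}\min\{|G_n(t)-g(t)|,3n\}<\frac\epsilon4 .
\]
No term can equal $3n$, so the truncation can be dropped. Define
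\[
g_2(x):=\frac1{3n}\sum_{t\in\Gamma}G_n(t)V_n(x-t).
\]
Averaging over $\Gamma$ integrates polynomials of degree less than $3n$ exactly. The same formula with $g$ in place of $G_n$ therefore returns $g$, and so $\|g_2-g\|_1<3\epsilon/4$. For $u\in\C^n$, the $j$-th entry of $T_n(g_2)u$ is $\frac1{3n}\sum_{t\in\Gamma}G_n(t)u(t)e^{-ijt}$. For $u=\omega_nbv$, this is the $j$-th coefficient of $cv$.\qed

\subsection{Proof of Proposition~\ref{key} (3)}
The main tool says that three perturbations of the corners, each small in $L^1$, give full control over the entries of a vector near its two ends.

\begin{lemma}\label{control}
Let $\beta_1,\beta_2,\beta_3$ be polynomials, let $s_0\ne0$ and $t$ be analytic polynomials, and let $\epsilon>0$. There are polynomials $\phi_j$ with $\|\phi_j\|_1<\epsilon$ such that the recursion
\[
s_j:=P_+(\beta_js_{j-1}+\phi_j\bar s_{j-1}),\qquad j=1,2,3,
\]
ends with $s_3=t$.
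\end{lemma}
\begin{proof}
Write $s[a]$ for the value of an analytic function $s$ at $z=a$. Fix an integer $K>\deg\beta_3$ and a unimodular $\kappa$ such that $s_0$ vanishes at no $K$-th root of $\kappa$. For $r<1$ close to $1$, let $a$ run over the $K$-th roots of $r\kappa$, and put
\[
k:=\frac1{1-r\bar\kappa z^K}=\frac1K\sum_a\frac1{1-\bar az},\qquad
\Phi(s):=\frac1K\sum_a\frac1{\overline{s[a]}}\,\frac{1-|a|^2}{|1-\bar az|^2}.
\]
The analytic part of the Poisson kernel at $a$ is $(1-\bar az)^{-1}$, and $P_+\bigl(\bar s/(1-\bar az)\bigr)=\overline{s[a]}/(1-\bar az)$. Hence
\[
P_+(\Phi(s)\bar s)=k,\qquad\|\Phi(s)\|_1\le\max_a|s[a]|^{-1}.
\]

Take $\phi_1:=\delta\Phi(s_0)$, with $\delta>0$ fixed so small that $\|\phi_1\|_1<\epsilon$ for all $r$ near $1$. Then $s_1=P_+(\beta_1s_0)+\delta k$. Since $k[a]=(1-r^2)^{-1}$, we have $\min_a|s_1[a]|\to\infty$ as $r\to1$.

Next take $\phi_2:=\Lambda\Phi(s_1)$ with a large constant $\Lambda$. Then $\|\phi_2\|_1\to0$ as $r\to1$, and $s_2=P_+(\beta_2s_1)+\Lambda k$. The coefficients of $s_1$ are bounded uniformly in $r$, so $P_+(\beta_2s_1)-\beta_2s_1$ is uniformly bounded. As $|k|\ge1/2$, it follows that $|P_+(\beta_2s_1)|\le C|k|$ on the circle, with $C$ independent of $r$ and $\Lambda$. By the maximum principle,
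\[
\Bigl|\frac{s_2}{\Lambda k}-1\Bigr|\le\frac C\Lambda\qquad\text{for }|z|\le1 .
\]
For $\Lambda>2C$, the function $s_2$ thus has no zero in the closed disc. Put
\begin{equation}\label{phi3}
\phi_3:=\frac{t-\beta_3s_2}{\bar s_2}-\kappa\beta_3z^{-K}.
\end{equation}
The function $\beta_3z^{-K}\bar s_2$ has only negative frequencies, so $s_3=t$. Moreover $k/\bar k\to-\kappa z^{-K}$ boundedly and almost everywhere as $r\to1$. Hence $\limsup_{r\to1}\|\phi_3\|_1=O(1/\Lambda)$. Choose $\Lambda$ and then $r$ so that $\|\phi_2\|_1<\epsilon$ and $\|\phi_3\|_1<\epsilon/3$.

It remains to pass to polynomials. Replace $\phi_1$ and $\phi_2$ by long partial sums of their absolutely convergent Fourier series. The new $s_2$ is an analytic polynomial uniformly close to the old one. It still has no zero in the closed disc, and \eqref{phi3} still gives $s_3=t$ and $\|\phi_3\|_1<\epsilon/3$. Since $1/\bar s_2$ has no positive frequencies, the frequencies of $\phi_3$ are bounded above. For large $l$, the polynomial $V_l*\phi_3$ has norm less than $\epsilon$ and differs from $\phi_3$ only at negative frequencies. These do not affect $s_3$.
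\end{proof}

\begin{proof}[Proof of Proposition~$\ref{key}~(3)$]
By linearity, the product has to annihilate $y$, and to multiply $yQ$ by $b_3\cdots b_{16}$ when $Q(0)=0$. Put $\zeta:=z^N$. For an analytic polynomial $s$ and a polynomial $w$, both independent of $N$, write
\[
\langle s;w\rangle:=s+\zeta w+\zeta^2\bar w+\zeta^3\bar s\in\C^n .
\]
For $a\in\C$, write $y_a:=a\zeta+\bar a\zeta^2$, so that $y=y_1$. We use two kinds of perturbation of a nonzero real polynomial $\beta$. The formulas below follow by collecting powers of $\zeta$. They hold when $N$ and $N-\deg Q$ exceed a constant determined by the degrees of the other polynomials.

A \emph{corner factor} has symbol $g=\beta+2\Re(\zeta^{-3}\phi)$, where $\phi$ is a polynomial. It satisfies
\begin{equation}\label{corner}
T_n(g)(y_aQ)=y_a\beta Q,\qquad T_n(g)\langle s;w\rangle=\bigl\langle P_+(\beta s+\phi\bar s);\,\beta w\bigr\rangle .
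\end{equation}
By Lemma~\ref{control}, three consecutive corner factors with arbitrarily small $\|g-\beta\|_1$ can change any $s\ne0$ into any prescribed analytic polynomial.

A \emph{shift factor} of type $(\tau,a)$, where $\tau,a\in\C\setminus\{0\}$, has symbol
\[
g=\beta\cdot\bigl(1+2\Re(\tau\zeta^{-1}-\tau(a/\bar a)\zeta^{-2})\bigr).
\]
In $gy_a$ the terms with $\zeta^0$ and $\zeta^3$ cancel, and those with $\zeta^{-1}$ and $\zeta^4$ are removed by $P_n$. Hence
\begin{equation}\label{shift1}
T_n(g)(y_aQ)=y_{a+\tau\bar a}\,\beta Q .
\end{equation}
For type $(\tau,1)$ we also have
\begin{equation}\label{shift2}
T_n(g)\langle s;w\rangle=\bigl\langle P_+\bigl(\beta(s+\tau w-\tau\bar w)\bigr);\ \beta(w+\tau\bar w+i\rho)\bigr\rangle,\qquad\rho:=2\Im(\bar\tau s).
\end{equation}
Every real polynomial $\rho$ arises from some $s$. This $s$ can be chosen so that the first component of the output is nonzero. Indeed, adding $\tau$ to $s$ preserves $\rho$ and changes that component by $\tau P_+\beta\ne0$.

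Fix a small $\eta>0$ and put $W_j:=b_3\cdots b_j$. We define the factors, with $\beta=b_j$ in the $j$-th one, while following the image of $y$.

\emph{Factors $3$ and $4$.} Take $g_3:=b_3+\eta V_n$, which sends $y$ to $v:=b_3y+2\eta\one$. We have
\[
T_n(b_4)\one=b_4(0)\one+\langle s_*;0\rangle,\qquad s_*:=-\sum_{j\ge0}z^j\sum_{l>j}\widehat b_4(l),
\]
and $s_*\ne0$ because $b_4$ is real and nonconstant. Take $g_4:=b_4+\eta'V_n$ with the real number $\eta':=-2\eta b_4(0)/v(0)=O(1/n)$. The multiples of $\one$ cancel, and the image is $\langle2\eta s_*;W_4\rangle$.

\emph{Factors $5$ to $8$.} Factor $8$ is of type $(\eta,1)$, divided by $1+\eta$. Choose corner factors $5,6,7$ so that its input has $\rho=-(1+\eta)W_7/\eta$ and its output has nonzero first component. By \eqref{shift2}, the image is $\langle s;(1-i/\eta)W_8\rangle$ with $s\ne0$.

\emph{Factors $9$ to $12$.} Factor $12$ is of type $(i\eta,1)$. After corner factors $9,10,11$, its input has $w=(1-i/\eta)W_{11}$, so that
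\[
w+i\eta\bar w=i(\eta-1/\eta)W_{11}.
\]
Choose these corner factors so that $\rho=(1/\eta-\eta)W_{11}$ and the output has nonzero first component. The image is $\langle s;0\rangle$ for a new $s\ne0$.

\emph{Factors $13$ to $16$.} Choose corner factors $13,14,15$ which change $s$ into $0$. The image of $y$ is now zero. Factor $16$ is of type $(-i\eta,1+i\eta)$, divided by $1-\eta^2$.

All auxiliary polynomials $s,w,\phi$ were chosen independently of $N$, and their degrees, with those of the $b_j$, determine $N_0$. Taking first $\eta$ small, then the corner perturbations small, and finally $N$ large, we get $\|g_j-b_j\|_1<\epsilon$ for all $j$.

Now let $Q(0)=0$ and $\deg Q\le N-N_0$. The matrix $J$ annihilates $yQ$ and $yb_3Q$, so factors $3$ and $4$ send $yQ$ to $yW_4Q$. By \eqref{corner} and \eqref{shift1}, the image after each later factor $j$ has the form $y_aW_jQ$. Factor $8$ keeps $a=1$, and factor $12$ changes it to $1+i\eta$. Factor $16$ restores $a=1$, because $1+i\eta-i\eta(1-i\eta)=1-\eta^2$. The final image is $yW_{16}Q$, as required.
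\end{proof}

\subsection{Proof of Proposition~\ref{key} (4)}
We use Lyapunov's convexity theorem in the following form \cite{DWW}. Given finitely many measurable weights $\pi_l\ge0$ on $\Pi$ with sum $1$, and finitely many integrable functions $h$, there is a measurable partition $(A_l)$ of $\Pi$ with $\int_{A_l}h=\int\pi_lh$ for all $l$ and all these $h$.

For $\tau\in(0,1)$, write $\bfg=(1-\tau)\bff+\tau\mathbf u$, and put $t:=\sum_j(|f_j|+|u_j|)\ge|c|^{1/m}$. For almost every $x$, consider the points of $\R^m$ which have one coordinate $\pm t$, the other coordinates $\pm(|c|/t)^{1/(m-1)}$, and product $c$. All their coordinates have modulus at most $t$. Since $m\ge3$, averaging over the admissible signs of the other coordinates makes these coordinates zero. The convex hull of the points therefore contains the $\ell^1$-ball of radius $t$, and so contains $\mathbf u(x)$, with weights that can be chosen measurably.

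We obtain a finite sum $\bfg=\sum_l\pi_l\bff^{(l)}$ with $\bff^{(l)}\in\mathcal X_m$, $\bff^{(0)}=\bff$ and $\pi_0=1-\tau$. Apply the convexity theorem to $t$ and to the functions $f_j^{(l)}z^k$ with $|k|<n$, and put $\widetilde\bff:=\bff^{(l)}$ on $A_l$. Then $\widetilde\bff\in\mathcal X_m$, $T_n(\widetilde f_j)=T_n(g_j)$, and
\[
\|\widetilde\bff-\bff\|_1\le(m+1)\tau\|t\|_1\le(m+1)\bigl(2\tau\|\bff\|_1+\|\bfg-\bff\|_1\bigr).
\]
It suffices to take $\tau$ small.\qed

\section{Proof of Theorem~\ref{tail}}\label{tailproof}
We compare logarithmic potentials, following the approach of \cite{W,Ti} for a single Toeplitz matrix. Let $s_k$ denote singular values. Splitting $f_j$ into positive and negative parts gives $\|T_n(f_j)\|_{\rm tr}\le n\|f_j\|_1$. By the inequalities of Weyl, Horn and H\"older, for arbitrary real integrable symbols,
\begin{equation}\label{moment}
\int|\lambda|^{1/m}\dd\mu_n\le\frac1n\sum_ks_k(M_n)^{1/m}\le\prod_j\|f_j\|_1^{1/m}.
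\end{equation}
Thus $\mu_n$ is tight. Let $\mu$ be a limit point, and write $U_\mu(\lambda):=\int\log|\lambda-t|\dd\mu(t)$.

By \cite{S}, the empirical singular value distribution of a finite sum of products of Toeplitz matrices with integrable symbols converges to the law of the modulus of the corresponding expression in the symbols. Apply this to $\lambda-M_n$. Truncating the logarithm from below and using \eqref{moment}, we get $\limsup_nU_{\mu_n}(\lambda)\le U_\nu(\lambda)$ for every $\lambda$.

The functions $U_{\mu_n}$ are locally uniformly bounded above. By \eqref{moment}, their averages over any disc converge along the subsequence to the average of $U_\mu$. Applying Fatou's lemma and shrinking the disc, we obtain
\[
v:=U_\nu-U_\mu\ge0\qquad\text{off the support of }\nu .
\]
There $v$ is superharmonic. Its mean over the circle $|\lambda|=R$ equals
\begin{equation}\label{mean}
\int\log^+\frac{|t|}R\dd\nu(t)-\int\log^+\frac{|t|}R\dd\mu(t)\le\int_R^\infty\nu(|t|>s)\frac{\mathrm{d}s}s .
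\end{equation}

In case (1), let $G$ be the upper or the lower half-plane. In case (2), let $G=\C\setminus[a,\infty)$, where $f\ge a$. Let $g$ be the Green function of $G$ with some fixed pole. If $v\not\equiv0$ on $G$, the minimum principle gives $v\ge\delta\min\{g,1\}$ on $G$ for some $\delta>0$.

On rays in a closed sector inside $G$, we have $g\asymp|\lambda|^{-1}$ at infinity for a half-plane. For the slit plane, the square-root map gives $g\asymp|\lambda|^{-1/2}$. So the left side of \eqref{mean} is $\gtrsim R^{-1}$ in case (1) and $\gtrsim R^{-1/2}$ in case (2), contrary to the assumption. Hence $U_\mu=U_\nu$ almost everywhere, and $\mu=\nu$.\qed

\appendix
\section{Proof of Lemma~\ref{lowrank}}
We have $X_Ie_k=(1_I(x)-1_I(x_k))e_k$. The nodes $z_k$ within distance $1/n$ of $\{e^{ia},e^{ib}\}$ contribute rank $O(1)$. Split the other nodes into $O(\log n)$ groups, each lying entirely in $I$ or entirely outside $I$, and each containing a node $z_*$ such that
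\[
|z_k-z_*|\le\tfrac12\operatorname{dist}\bigl(z_*,\{e^{ia},e^{ib}\}\bigr)
\]
throughout the group. Where $1_I(x)\ne1_I(x_k)$, we have $|z-z_*|\ge\max\{2|z_k-z_*|,1/n\}$. Hence the series
\[
\frac1{z_k-z}=\sum_{l\ge0}\frac{(z_*-z_k)^l}{(z_*-z)^{l+1}}
\]
has remainder at most $2n2^{-K}$ after $K$ terms. Inserted into \eqref{fourier}, each term gives an operator of rank at most one for each group. Taking $K=\lceil C_A\log n\rceil$ proves the first assertion. The second follows with $A=1$, because $T_n(1_I)-\Delta(1_I)=P_nX_I$ and $\|X_I\|\le2$.\qed

\section{Proof of Lemma~\ref{perturb}}
By scaling we assume $L=1$. Put
\[
u(\lambda):=\log\Bigl|\frac{\det(\lambda-M)}{\det(\lambda-D)}\Bigr|,\qquad G:=(\lambda-D)^{-1}.
\]
Write $E=XY$, where $X$ and $Y$ have Frobenius norm at most $\sqrt r$. Write $R=X'Y'$, where $X'$ has at most $r$ columns and both factors have norm at most $n^A$. Then $u=\log|\det(\Id-Z)|$ with
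\[
Z:=\begin{pmatrix}YGX&YGX'\\Y'GX&Y'GX'\end{pmatrix}.
\]
This matrix differs from $YGX\oplus0$ by rank at most $2r$. If $\lambda$ is at distance at least $n^{-2}$ from $[-1,1]$, it follows that
\begin{equation}\label{detbound}
u(\lambda)\le2r\log(1+\|Z\|)+\|YGX\|_{\rm tr}\le C_Ar\log n+\sum_k\frac{a_k}{|\lambda-t_k|}.
\end{equation}
Here $a_k:=\|Yv_k\|\,\|X^*v_k\|$ for an orthonormal eigenbasis $(v_k)$ of $D$, so that $\sum_ka_k\le r$.

The map $\lambda=2(\xi+1/\xi)$ sends the unit disc conformally onto the complement of $[-4,4]$ in the sphere. The function $U(\xi):=u(\lambda)$ is the logarithm of the modulus of a holomorphic function, and $U(0)=0$. Writing $t_k=4\cos\vartheta_k$ and using $|t_k|\le1$, we have
\[
|\lambda-t_k|=\frac{2|\xi-e^{i\vartheta_k}||\xi-e^{-i\vartheta_k}|}{|\xi|}\ge\min_\pm|\xi-e^{\pm i\vartheta_k}| .
\]
By \eqref{detbound}, the mean of $U_+$ over $|\xi|=\rho\le1-n^{-2}$ is $\lesssim r\log n$. The mean of $U$ is nonnegative by subharmonicity. Therefore
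\begin{equation}\label{L1}
\int_0^{2\pi}|U(\rho e^{i\vartheta})|\dd\vartheta\lesssim r\log n,\qquad0<\rho\le1-n^{-2}.
\end{equation}

Since $|\lambda|\ge5$ implies $|\xi|\le1/2$, Jensen's formula at $\rho=3/4$ shows that $M$ has $O(r\log n)$ eigenvalues with $|\lambda|\ge5$. After multiplying $\varphi$ by a fixed cutoff, we may thus assume that it is supported in $|\lambda|\le6$ and has Lipschitz constant $O(1)$. The Laplacian of $u$ is $2\pi\sum_k(\delta_{\lambda_k}-\delta_{t_k})$. Integrating by parts, we see that it remains to prove the area integral bound
\[
\int_{|\lambda|\le6}|\nabla u|\lesssim r(\log n)^2 .
\]

The part $S$ of this disc corresponding to $|\xi|>1-2n^{-2}$ has area $O(n^{-2})$. For every $a\in\C$ we have $\int_S|\lambda-a|^{-1}\lesssim|S|^{1/2}$. As $u$ is a signed sum of $2n$ logarithms, $S$ contributes $O(1)$.

On the remaining part, $|\xi|\ge1/4$, so $|\mathrm{d}\lambda/\mathrm{d}\xi|$ is bounded. We use the standard interior estimate $\int_B|\nabla U|\le C\varrho^{-1}\int_{2B}|U|$, valid when $B$ is a disc of radius $\varrho$ and $U$ is subharmonic on the doubled disc $2B$. Cover $|\xi|\le1-2n^{-2}$ by discs centred at points $\xi$ of this set, with radii $(1-|\xi|)/4$, whose doubles have bounded overlap. By \eqref{L1},
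\[
\int_{|\xi|\le1-2n^{-2}}|\nabla U|\lesssim\int_{|\xi|\le1-n^{-2}}\frac{|U(\xi)|}{1-|\xi|}\lesssim r(\log n)^2 ,
\]
which proves the lemma.\qed

\end{document}
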